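# A short convergence proof for the Finite-Element Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the convergence of the *Finite-Element Reinforcement Learning* (FERL) of Munos (1996).

We compare the learned values directly with the value function by means of one explicit penalty. The proof needs no intermediate approximation scheme, no theorem on viscosity solutions, and no prior knowledge that the value function is continuous.

The original statement needs a correction at the boundary. The uniform error tends to the largest gap between the value function and the terminal reinforcement on the boundary, and this gap can be positive. We prove the original statement whenever the gap is zero and disprove it otherwise. In all cases we prove uniform convergence on compact subsets.

## 1 INTRODUCTION

FERL learns the value function $V$ of a continuous control problem from the passages of trajectories through the simplexes of a mesh of size $\delta$. Theorem 4 of Munos (1996) asserts that the learned function is eventually uniformly close to $V$ when $\delta$ is small.

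The original proof has two stages. First, the solution $V^\delta$ of a finite-element scheme converges to $V$. This is stated without proof, and rests on the convergence theorem of Barles and Souganidis (1991) and the strong comparison principle of Barles and Perthame (1990). Secondly, the iterates approach $V^\delta$. This uses the first stage, the continuity of $V$, and a series of geometric estimates. The later treatments of Munos and Moore (1998) and Munos (2000) organize the second stage as a "weak contraction" property and state convergence on compact subsets, but keep the first stage. Recent work on Dirichlet problems, such as Carlini, Picarelli and Silva (2025), also takes a strong comparison principle as an input.

The proof given here has one stage. An update evaluates the current function at a point of the current simplex. Hence the upper and lower limits of the iterates satisfy the same approximate Bellman inequalities as $V$. A single comparison, proved in full, then gives both sides of the error estimate. Apart from elementary analysis, we import only one fact: the signed distance to a compact $C^2$ boundary is $C^2$ near that boundary (Gilbarg and Trudinger (1983), Lemma 14.16).

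Several ingredients are borrowed. The evaluation point appears in the appendix of Munos (1996). Upper and lower limits are used as in Barles and Souganidis (1991), but in the iteration count instead of the mesh size. Doubling the variables between a scheme and its limit goes back to Crandall and Lions (1984). Pushing one of the two points inward is due to Soner (1986). Penalties involving the distance to the boundary are standard (see Barles and Perthame (1990)), and penalties that decrease along an inward control occur in Ishii and Koike (1996). Logarithmic penalties are familiar from the stability of flows (Crippa and De Lellis (2008)). Our contribution is to combine these ideas into one global estimate that applies to the iterates themselves, and to identify the limit of the uniform error.

Section 2 recalls the control problem, and Section 3 draws the consequences of controllability at the boundary. Section 4 states the comparison theorem. Section 5 states the algorithm and its convergence theorem. Both theorems are proven in appendix A. Hypotheses keep their numbers from Munos (1996), whose Hyp. 2 is not needed.

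## 2 THE CONTINUOUS CONTROL PROBLEM

Let $O\subset\mathbb R^d$ be bounded and open, and let $U$ be compact. A measurable control with values in $U$ drives the state by $\dot x(t)=f(x(t),u(t))$. Let $\tau\le\infty$ be the exit time from $\bar O$. For $x\in\bar O$, put

$$V(x)=\sup_{u(\cdot)}\Big[\int_0^\tau\gamma^t r(x(t),u(t))\,dt+\gamma^\tau R(x(\tau))\Big].$$

We take $0<\gamma<1$ and write $\beta=\ln(1/\gamma)$. (In the degenerate case $\gamma=0$, $V$ vanishes in $O$ and every updated Q-value is at most of order $\delta$, by Lemma 3.)

**Hyp. 1** *On $\bar O\times U$, the functions $f$ and $r$ are bounded by $M_f$ and $M_r$, and are Lipschitz in $x$ with constants $L_f$ and $L_r$. The function $R$ is Lipschitz on $\Omega\setminus O$, for a neighborhood $\Omega$ of $\bar O$. The boundary $\partial O$ is $C^2$.*

We take $f$ and $r$ continuous in $u$. This and the boundedness of $O$ are implicit in the source, which samples $U$ on a dense subset and uses finitely many vertices.

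Extend $f$ and $R$ to all $x\in\mathbb R^d$ as bounded functions, Lipschitz in $x$, enlarging the constants if necessary. With $M=\max\{1,\sup|R|,2M_r/\beta\}$ we have $|V|\le M$. Splitting a control at a time $h>0$ gives Bellman's principle:

$$V(x)=\sup_{u(\cdot)}\Big[\int_0^{\min(h,\tau)}\gamma^t r\,dt+\mathbf 1_{\tau<h}\,\gamma^\tau R(x(\tau))+\mathbf 1_{\tau\ge h}\,\gamma^hV(x(h))\Big].\tag{1}$$

The letters $c,C$ denote positive constants that depend only on the control problem and on the constants $k_1,k_2,\lambda$ of Section 5. The symbols $\mathcal O(\cdot)$ and $o(1)$ refer to $\delta\to0$. They may also depend on parameters fixed before $\delta$, but never on the mesh, the run, or the points considered. The same holds for the phrase "for small $\delta$".

## 3 THE VALUE FUNCTION NEAR THE BOUNDARY

**Hyp. 3** *There is $\nu_0>0$ such that at each $z\in\partial O$, with outward normal $\vec n(z)$, some control satisfies $f(z,u)\cdot\vec n(z)\le-\nu_0$ and another satisfies $f(z,u)\cdot\vec n(z)\ge\nu_0$.*

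Smoothly truncating the signed distance to $\partial O$, positive in $O$, gives a *depth* $\rho\in C^2(\mathbb R^d)$. It has $|D\rho|\le1$ and bounded second derivatives, and it equals the signed distance wherever $|\rho|\le a$, for some $a>0$. Put $\nu=\nu_0/2$. After decreasing $a$, each $z\in\partial O$ has controls $u_+,u_-$ with

$$\pm D\rho(x)\cdot f(x,u_\pm)\ge\nu\qquad\text{for }|x-z|\le a.\tag{2}$$

For $x\in\bar O$, let $H(x,p)=\max_{u\in U}[p\cdot f(x,u)+r(x,u)]$. By (2) and Hyp. 1,

$$H(y,p+tD\rho(y))\ge\nu|t|-M_f|p|-M_r\qquad(t\in\mathbb R,\ 0\le\rho(y)\le a),\tag{3}$$

$$|H(x,p)-H(y,q)|\le(L_f|p|+L_r)|x-y|+M_f|p-q|.\tag{4}$$

**Lemma 1** *Let $\eta>0$ be small and $0\le\rho(x)\le\eta$. Then $V(x)\ge R(x)-C\eta$. Moreover, some point $x^\circ$ satisfies $\rho(x^\circ)\ge\eta$, $|x^\circ-x|\le C\eta$ and $V(x)\ge V(x^\circ)-C\eta$.*

*Proof.* Use (2) at the boundary point nearest to $x$. Holding $u_-$ leads to an exit within time $\eta/\nu$. Holding $u_+$ for time $\eta/\nu$ keeps the state in $\bar O$ and brings it to depth at least $\eta$. Evaluate these two controls in the definition of $V$ and in (1), respectively. ∎

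In particular, the *boundary gap*

$$\Gamma=\sup_{\partial O}\,(V-R)$$

is nonnegative. It vanishes exactly when leaving at once is optimal at every boundary point.

## 4 STUDY OF APPROXIMATE SOLUTIONS

Consider functions $W:X\to[-M,M]$ with $X\subset\{\rho\ge-\delta\}$, where $W$ and $X$ may depend on $\delta$. In practice $X$ is either $\bar O$ or the set of vertices. No regularity of $W$ is assumed.

Given a constant $A$, call $p$ an *upper slope* of $W$ at $x\in X$ if $|p|\le A$ and

$$W(z)\le W(x)+p\cdot(z-x)+A\delta^2\qquad\text{for all }z\in X\text{ with }|z-x|\le\delta.$$

Call $p$ a *lower slope* of $W$ if $-p$ is an upper slope of $-W$. By Taylor's formula, if $\phi$ is a fixed $C^2$ function and $x$ maximizes $W-\phi$ up to $\delta^2$, then $D\phi(x)$ is an upper slope, with $A$ depending only on bounds for $D\phi$ and $D^2\phi$. Approximate minimizers give lower slopes in the same way.

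We call $W$ a *subsolution* if, for each fixed $A$, every upper slope $p$ at any point $x$ satisfies at least one of

$$x\in\bar O\quad\text{and}\quad\beta W(x)\le H(x,p)+o(1),\tag{HJB}$$

$$\rho(x)\le\delta\quad\text{and}\quad W(x)\le R(x)+o(1).\tag{Exit}$$

A *supersolution* is defined with lower slopes, the two inequalities on $W$ becoming $\beta W(x)\ge H(x,p)-o(1)$ and $W(x)\ge R(x)-o(1)$.

**Theorem 1 (Comparison)** *Assume Hyp. 1 and Hyp. 3. Fix $\epsilon\in(0,1)$ and then a sufficiently small $\eta>0$. If $W$ is a subsolution on $X$ and $W'$ is a supersolution on $X'$, then for small $\delta$,*

$$W(x)-W'(y)\le C\epsilon\Big(1+\frac{|x-y|}{\eta}\Big)\qquad\text{for all }x\in X,\ y\in X'\text{ with }\rho(y)\ge\eta.$$

## 5 THE FINITE-ELEMENT REINFORCEMENT LEARNING

### 5.1 PRESENTATION

Take a finite triangulation covering $\bar O$. Each simplex has diameter at most $\delta$ and contains a ball of radius $k_1\delta$. Each vertex lies within $k_2\delta^2$ of $O$. The finite control sets $U^\delta\subset U$ increase as $\delta$ decreases, and their union is dense in $U$.

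A vertex $\xi\in O$ stores numbers $Q_n(\xi,u)$ for $u\in U^\delta$, and has the value $V_n(\xi)=\max_uQ_n(\xi,u)$. An *exterior* vertex, one not in $O$, stores only $V_n(\xi)$. Initial values are arbitrary. The function $V_n$ is extended affinely to each simplex, and $\lambda_\xi(x)$ denotes the barycentric coordinate of $x$ relative to the vertex $\xi$.

**Hyp. 4** *There is $m_f>0$ with $|f|\ge m_f$ on $\bar O\times U$.*

### 5.2 THE ALGORITHM

Fix $\lambda\in(0,1]$. A trajectory enters a simplex $T$ at a point $x$ of a facet $T_{in}$. It keeps a control $u\in U^\delta$ for a time $\tau_x$, until it reaches a point $y$ of the output facet $T_{out}$ or is stopped at a point $y\in T\cap\partial O$. Let $\xi$ be the vertex opposite to $T_{out}$.

If $y\in\partial O$, the exterior vertex $\xi'$ nearest to $y$ receives

$$V_{n+1}(\xi')=R(y).\tag{5}$$

In either case, suppose that $\xi\in O$ and that the following two tests are passed.

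**Hyp. 5** $\lambda_\xi(x)\ge\lambda$.

**Hyp. 6** $\lambda_\zeta(y)>\lambda_\zeta(x)+\lambda$ *for each vertex $\zeta$ of $T_{in}\cap T_{out}$.*

Then the algorithm sets

$$Q_{n+1}(\xi,u)=\gamma^{h}\Big(V_n(\xi)+\frac{V_n(y)-V_n(x)}{\lambda_\xi(x)}\Big)+h\,r(x,u),\qquad h=\frac{\tau_x}{\lambda_\xi(x)}.\tag{6}$$

**Hyp. 7** *During the run, (5) is applied to each exterior vertex at least once, and (6) is applied to each pair $(\xi,u)$ with $\xi\in O$, $u\in U^\delta$ infinitely often.*

**Theorem 2 (Convergence of the algorithm)** *Assume Hyp. 1, 3 and 4. For each $\epsilon>0$ there is $\Delta>0$ with the following property. For every $\delta\le\Delta$, every triangulation as above and every run satisfying Hyp. 7, there is $N$ such that for all $n\ge N$:*

*(i) $\sup_O|V_n-V|\le\Gamma+\epsilon$;*

*(ii) $|V_n(x)-V(x)|\le\epsilon$ for all $x\in O$ with $\operatorname{dist}(x,\partial O)\ge\epsilon$;*

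*(iii) $\sup_O|V_n-V|\ge\Gamma-\epsilon$.*

**Remark 1.** Theorem 4 of Munos (1996) claims $\sup_O|V_n-V|\le\epsilon$, with the same hypotheses and quantifiers. When $\Gamma=0$, this is (i). When $\Gamma>0$, it is false by (iii), and (ii) shows that the failure is confined to a boundary layer.

**Remark 2.** The hypotheses do allow $\Gamma>0$. Take $O=(0,1)$, $U=\{-1,1\}$, $f=u$, $r=0$ and $R=-1$, with a uniform mesh of $[0,1]$. Alternate sweeps to the left and to the right satisfy Hyp. 7. The state can stay inside forever, so $V=0$. But (5) sets $V_n(0)=-1$, and $V_n$ is continuous. Hence $\sup_O|V_n-V|\ge1$ for every $\delta$ and all large $n$.

## 6 CONCLUSION

The convergence of FERL follows from two facts. Each update averages neighboring values in a way consistent with the dynamics, and the resulting inequalities can be compared directly with Bellman's principle. The inward control of Hyp. 3 keeps the comparison away from the boundary layer, and the outward control accounts for the terminal reinforcement. Convergence is always uniform on compact subsets of $O$, and it is uniform on $O$ exactly when $V=R$ on $\partial O$.

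## A APPENDIX: CONVERGENCE OF THE ALGORITHM

Section A.1 shows that $V$ and the limits of the iterates are approximate solutions. Section A.2 proves Theorem 1, and Section A.3 deduces Theorem 2.

### A.1 THE BELLMAN INEQUALITIES

We use one expansion throughout. For $c\delta\le h\le C\delta$ and bounded $w,p,\bar f,\bar r$,

$$\gamma^h\big(w+h\,p\cdot\bar f\big)+h\bar r+\mathcal O(\delta^2)=w+h\big(p\cdot\bar f+\bar r-\beta w+\mathcal O(\delta)\big).\tag{7}$$

#### A.1.1 The value function

**Lemma 2** *$V$ is a subsolution and a supersolution on $\bar O$.*

*Proof.* Take $h=\delta/M_f$. Let $p$ be an upper slope at $x$, and choose a control within $\delta^2$ of the supremum in (1). If $\tau<h$, then (Exit) holds. Otherwise let $\bar f,\bar r$ be the means of $f(x,u(t))$ and $r(x,u(t))$ over $[0,h]$, with the state frozen at $x$. Then $x(h)=x+h\bar f+\mathcal O(\delta^2)$, and the integral in (1) is $h\bar r+\mathcal O(\delta^2)$. By (7),

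$$-\delta^2\le h\big(p\cdot\bar f+\bar r-\beta V(x)+\mathcal O(\delta)\big).$$

Since $p\cdot\bar f+\bar r\le H(x,p)$, this gives (HJB).

Now let $p$ be a lower slope. If $\rho(x)\le\delta$, Lemma 1 gives (Exit). Otherwise every constant control $u$ has $\tau\ge h$, so (1) and (7) give $0\ge p\cdot f(x,u)+r(x,u)-\beta V(x)+\mathcal O(\delta)$. Maximizing over $u$ gives (HJB). ∎

#### A.1.2 One update

**Lemma 3** *For small $\delta$, rule (6) reads $Q_{n+1}(\xi,u)=\gamma^hV_n(z)+h\,r(x,u)$, where*

$$z\in T,\qquad z=\xi+hf(\xi,u)+\mathcal O(\delta^2),\qquad c\delta\le h\le C\delta.$$

*Moreover, each point of $\partial O$ is within $3\delta$ of an exterior vertex.*

*Proof.* Put $z=\xi+(y-x)/\lambda_\xi(x)$. Every affine function $\phi$ satisfies

$$\phi(z)=\phi(\xi)+\frac{\phi(y)-\phi(x)}{\lambda_\xi(x)}.$$

Thus $\lambda_\xi(z)=\lambda_\xi(y)/\lambda_\xi(x)\ge0$. Any other vertex $\zeta$ of $T$ has $\lambda_\zeta(y)\ge\lambda_\zeta(x)$, by Hyp. 6 if $\zeta\in T_{in}$ and because $\lambda_\zeta(x)=0$ otherwise. So $\lambda_\zeta(z)\ge0$, and $z\in T$. Taking $\phi=V_n|_T$ gives the stated form of (6).

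Next, $z-\xi=h\bar f$, where $\bar f=(y-x)/\tau_x=f(\xi,u)+\mathcal O(\delta)$. Since $|z-\xi|\le\delta$, Hyp. 4 gives $h\le2\delta/m_f$, and the expansion of $z$ follows.

For the lower bound, $h\ge\tau_x\ge|y-x|/M_f$, and $|y-x|\ge\lambda k_1\delta$. Indeed, if $d\ge2$, Hyp. 6 applies to at least one vertex, and barycentric coordinates have gradients of norm at most $1/(2k_1\delta)$. If $d=1$, then $x=\xi$ and $y$ is within $k_2\delta^2$ of the other end of $T$.

Finally, the outward normal from a point of $\partial O$ leaves the triangulated region within distance $2\delta$. It does so through a boundary face, whose vertices are exterior. ∎

#### A.1.3 The limits of the iterates

**Lemma 4** *On the set of vertices, $\overline W=\limsup_nV_n$ is a subsolution and $\underline W=\liminf_nV_n$ is a supersolution.*

*Proof.* We first check the bound $M$. Let $E_n\ge0$ be the least number such that all stored numbers have modulus at most $M+E_n$. Rule (5) writes a number of modulus at most $M$. For small $\delta$ we have $hM_r\le(1-\gamma^h)M$, so by Lemma 3 rule (6) writes one of modulus at most $M+\gamma^{c\delta}E_n$. Thus $E_n$ never increases. Once the exterior vertices are set, it shrinks by the factor $\gamma^{c\delta}$ over any period in which all Q-values are rewritten. Hence $E_n\to0$.

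At an exterior vertex, eventually $V_n(\xi)=R(\xi)+\mathcal O(\delta)$, so both limits satisfy (Exit).

Let $\xi\in O$, let $w=\overline W(\xi)$, and let $p$ be an upper slope of $\overline W$ at $\xi$. For large $n$ we have $V_n\le\overline W+\delta^2$ at all vertices. By interpolation,

$$V_n(z)\le w+p\cdot(z-\xi)+(A+1)\delta^2$$

on every simplex with vertex $\xi$. By Lemma 3 and (7), each late update of $(\xi,u)$ therefore writes at most

$$w+h\big(p\cdot f(\xi,u)+r(\xi,u)-\beta w+\mathcal O(\delta)\big).\tag{8}$$

By Hyp. 7 and the definition of $w$, some arbitrarily late updates at $\xi$ write at least $w-\delta^2$. Since $h\ge c\delta$, (HJB) follows.

Now let $w=\underline W(\xi)$, let $p$ be a lower slope of $\underline W$ at $\xi$, and fix $u\in U^\delta$. In the same way, each late update of $(\xi,u)$ writes at least (8). Since $Q_n(\xi,u)\le V_n(\xi)$, some arbitrarily late ones write at most $w+\delta^2$. Hence $\beta w\ge p\cdot f(\xi,u)+r(\xi,u)-\mathcal O(\delta)$. The maximum of the right side over $U^\delta$ is $H(\xi,p)-o(1)$, by uniform continuity and the density of the control sets. ∎

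### A.2 THE COMPARISON

#### A.2.1 A lower bound near the boundary

**Lemma 5** *For each $\epsilon>0$ there is $B>0$ such that every supersolution satisfies $W'\ge R-B\rho-3\epsilon$ for small $\delta$.*

*Proof.* Choose a polynomial $g$ with $|g-R|\le\epsilon$ on the compact set $\{\rho\ge-a\}$, and let $G$ bound $|g|$ and $|Dg|$ there. Take $B$ with

$$Ba>M+G,\qquad \nu B-M_fG-M_r>\beta M+1.$$

Let $y$ minimize $\psi=W'-g+B\rho$ up to $\delta^2$. If $\rho(y)>a$, then $\psi(y)>0$. Otherwise (3) excludes (HJB) for the lower slope $Dg(y)-BD\rho(y)$. So (Exit) holds, and $\psi(y)\ge-\epsilon-B\delta-o(1)$. In both cases $\psi\ge-2\epsilon$ everywhere for small $\delta$, which proves the claim. ∎

#### A.2.2 Proof of Theorem 1

Put $K=2(M_f+1)/\nu$ and $\Lambda=\exp(2M/\epsilon)$, and take $B$ from Lemma 5. Let $\eta\le a$ be so small that

$$(1+B)\Lambda\eta\le\epsilon,\qquad\frac{\epsilon}{\Lambda\eta}>\beta M+M_r+1.\tag{9}$$

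Write $\langle v\rangle=\sqrt{1+|v|^2}$ and $b(t)=16M\max(0,1-t/\eta)^3$. Define the $C^2$ penalty

$$\boxed{\ \Phi(x,y)=\epsilon\ln\ell+b(\rho(y)),\qquad\ell=\Big\langle\frac{x-y}\eta\Big\rangle+K\langle s\rangle,\qquad s=\frac{\rho(x)-\rho(y)}\eta+3.\ }$$

The term $b$ keeps $y$ off the boundary. The term $K\langle s\rangle$ makes the inward control decrease $\ell$ when $y$ is close to the boundary. The logarithm keeps the errors in (4) of order $\epsilon$.

When $\rho(y)\ge\eta$ we have $\Phi\le\epsilon\ell\le C\epsilon(1+|x-y|/\eta)$. So it suffices to prove that

$$\Psi(x,y)=W(x)-W'(y)-\Phi(x,y)\le C\epsilon\quad\text{on }X\times X'.$$

Let $(x,y)$ maximize $\Psi$ up to $\delta^2$. We may assume $\Psi(x,y)>0$. Since $\Phi\ge0$, we need only show $W(x)-W'(y)\le C\epsilon$ at this pair.

From $\Phi(x,y)<2M$ we get

$$\rho(y)>\eta/2,\qquad\ell\le\Lambda,\qquad|x-y|\le\eta\ell\le\Lambda\eta\le\epsilon.$$

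Put $\kappa=\epsilon/(\eta\ell)$ and $\theta=s/\langle s\rangle$, and note that $\kappa|x-y|\le\epsilon$. For a vector $v$ with $|v|\le1$,

$$p:=D_x\Phi=\kappa\big(v+K\theta D\rho(x)\big),$$

$$q:=-D_y\Phi=\kappa\big(v+K\theta D\rho(y)\big)+|b'(\rho(y))|\,D\rho(y).$$

Here $p$ is an upper slope of $W$ at $x$, and $q$ is a lower slope of $W'$ at $y$. For small $\delta$ we have $\rho(y)>\delta$, so (Exit) fails at $y$ and

$$\beta W'(y)\ge H(y,q)-o(1).\tag{10}$$

Suppose that $\rho(y)<\eta$. Since $\rho(x)\ge-\delta\ge-\eta$, we have $s\ge1$ and $\theta\ge1/2$. Then (3) and (9) give

$$H(y,q)\ge\kappa(\nu K/2-M_f)-M_r=\kappa-M_r>\beta M+1,$$

contradicting (10). Hence $\rho(y)\ge\eta$, and the term $b'$ vanishes. It follows that $|p|\,|x-y|\le C\epsilon$ and $|p-q|\le C\kappa|x-y|\le C\epsilon$.

If (HJB) holds at $x$, then (10) and (4) give

$$\beta\big(W(x)-W'(y)\big)\le H(x,p)-H(y,q)+o(1)\le C\epsilon.$$

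If (Exit) holds at $x$, then $\rho(y)\le\delta+\Lambda\eta$, and Lemma 5 and (9) give

$$W(x)-W'(y)\le R(x)-R(y)+B(\delta+\Lambda\eta)+3\epsilon+o(1)\le C\epsilon.\qquad∎$$

### A.3 PROOF OF THEOREM 2

It is enough to obtain errors $C\epsilon$ and then rescale $\epsilon$. Fix $\epsilon\in(0,1)$. Take $\eta\le\frac12\min(a,\epsilon)$ small enough for Lemma 1 and (9), and then take $\delta$ small.

Apply Theorem 1 with $W'=V$. For a given $x\in\bar O$, use $y=x$ if $\rho(x)\ge\eta$, and otherwise use the point $y=x^\circ$ of Lemma 1. This shows that a subsolution $W$ on $X$ satisfies

$$W(z)\le V(x)+C\epsilon\qquad(x\in\bar O,\ z\in X,\ |z-x|\le2\eta).\tag{11}$$

In particular, taking $W=V$,

$$|V(z)-V(x)|\le C\epsilon\qquad(x,z\in\bar O,\ |z-x|\le2\eta).\tag{12}$$

Choose $N$ such that, for $n\ge N$, all exterior vertices are set and $\underline W-\epsilon\le V_n\le\overline W+\epsilon$ at every vertex. For $x\in O$, the value $V_n(x)$ is an average of values at vertices $\xi$ with $|\xi-x|\le\delta\le\eta$.

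*Proof of (i) and (ii).* Inequality (11) with $W=\overline W$ gives $V_n(x)\le V(x)+C\epsilon$ on all of $O$.

If $\rho(x)\ge2\eta$, these vertices have $\rho(\xi)\ge\eta$. Theorem 1 with $W=V$ and $W'=\underline W$ then gives $V_n(x)\ge V(x)-C\epsilon$. This proves (ii).

If $\rho(x)<2\eta$, let $z$ be the boundary point nearest to $x$. Lemma 5 for $\underline W$, (9) and (12) give

$$V_n(x)\ge R(z)-C\epsilon\ge V(z)-\Gamma-C\epsilon\ge V(x)-\Gamma-C\epsilon.$$

This proves (i), and with it the convergence of the algorithm.

*Proof of (iii).* Choose $z\in\partial O$ with $V(z)-R(z)\ge\Gamma-\epsilon$, an exterior vertex $\xi$ within $3\delta$ of $z$, and a simplex $T$ with vertex $\xi$. On $T$, the depth is within $\mathcal O(\delta^2)$ of an affine function with unit gradient, and it is at least $-k_2\delta^2$ at the vertices. Since $T$ contains a ball of radius $k_1\delta$, some vertex $\zeta$ has $\rho(\zeta)\ge k_1\delta$.

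The point $x=\xi+\sqrt\delta\,(\zeta-\xi)$ then has $\rho(x)\ge k_1\delta^{3/2}-\mathcal O(\delta^2)>0$, so $x\in O$. As $|V_n|\le M+1$, we have

$$V_n(x)=V_n(\xi)+\mathcal O(\sqrt\delta)=R(z)+\mathcal O(\sqrt\delta).$$

By (12), $V(x)\ge V(z)-C\epsilon$. Hence $V(x)-V_n(x)\ge\Gamma-C\epsilon$. ∎

## References

Barles, G. and Perthame, B.: 1990, Comparison principle for Dirichlet-type Hamilton-Jacobi equations and singular perturbations of degenerated elliptic equations, *Applied Mathematics and Optimization* **21**, 21–44.

Barles, G. and Souganidis, P. E.: 1991, Convergence of approximation schemes for fully nonlinear second order equations, *Asymptotic Analysis* **4**, 271–283.

Carlini, E., Picarelli, A. and Silva, F. J.: 2025, A semi-Lagrangian scheme for Hamilton-Jacobi-Bellman equations with Dirichlet boundary conditions, arXiv:2503.20283.

Crandall, M. G. and Lions, P.-L.: 1984, Two approximations of solutions of Hamilton-Jacobi equations, *Mathematics of Computation* **43**, 1–19.

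Crippa, G. and De Lellis, C.: 2008, Estimates and regularity results for the DiPerna-Lions flow, *Journal für die reine und angewandte Mathematik* **616**, 15–46.

Gilbarg, D. and Trudinger, N. S.: 1983, *Elliptic Partial Differential Equations of Second Order*, 2nd edn, Springer-Verlag.

Ishii, H. and Koike, S.: 1996, A new formulation of state constraint problems for first-order PDEs, *SIAM J. Control and Optimization* **34**, 554–571.

Munos, R.: 1996, A convergent reinforcement learning algorithm in the continuous case: the finite-element reinforcement learning, *International Conference on Machine Learning*, 337–345.

Munos, R.: 2000, A study of reinforcement learning in the continuous case by the means of viscosity solutions, *Machine Learning* **40**, 265–299.

Munos, R. and Moore, A. W.: 1998, Barycentric interpolators for continuous space and time reinforcement learning, *Advances in Neural Information Processing Systems* **11**, 1024–1030.

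Soner, H. M.: 1986, Optimal control with state-space constraint I, *SIAM J. Control and Optimization* **24**, 552–561.
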